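\documentclass[aps,fleqn,preprint]{revtex4}
\usepackage{amsmath,amssymb}

\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bxi}{\boldsymbol{\xi}}

\begin{document}

\title{Elementary solution of the Bernoulli matching model of sequence alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the formula of Priezzhev and Sch\"utz for the
distribution of the length of the longest common subsequence in the Bernoulli matching
model, for all finite lengths $X,Y$ and any matching probability $0<p<1$. The unmatched
letters move as an exclusion process. The indicator function of the event of interest is a
determinant with one column for each particle, and the blocking of a jump is a column
operation. The determinant can therefore be averaged as if the particles were independent.
No Bethe ansatz, Young tableaux or many-particle transition probabilities are needed.
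\end{abstract}
\maketitle

\section{Introduction}

The length of the longest common subsequence (LCS) is a basic measure of the similarity of
two strings of letters. It is used to compare DNA and protein sequences, and its statistics
for random strings is an old problem of probability theory \cite{CS}. Put $\eta_{x,y}=1$ if
letter $x$ of the first string agrees with letter $y$ of the second, and $\eta_{x,y}=0$
otherwise. For the initial segments of lengths $x$ and $y$, the length of the LCS obeys
\begin{equation}
L_{x,y}=\max[L_{x-1,y},\,L_{x,y-1},\,L_{x-1,y-1}+\eta_{x,y}],\qquad L_{x,0}=L_{0,y}=0 .
\label{recursion}
\end{equation}
In the Bernoulli matching (BM) model \cite{Boutet} the $\eta_{x,y}$, $x,y\geq1$, are
independent, equal to $1$ with probability $p$ and to $0$ with probability $q=1-p$. We take
$0<p<1$ throughout. Sepp\"al\"ainen \cite{Sepp} proved the law of large numbers for this
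model, and Majumdar and Nechaev \cite{MN} found that the fluctuations follow the
Tracy--Widom law \cite{TW}.

The problem for finite lengths was solved by Priezzhev and Sch\"utz \cite{PS} in terms of
the totally asymmetric simple exclusion process (TASEP) with backward sequential update,
jump probability $q$ and step initial condition. Let $P(M,N,t)$ be the probability that
particle $N$, counted from the front, makes at least $M$ jumps in $t$ time steps, with
$P=1$ if $M=0$ or $N=0$. Their result is
\begin{equation}
\Prob[L_{X,Y}\leq Q]=P(Y-Q,X-Q,Y),\qquad 0\leq Q\leq\min(X,Y),
\label{cumulative}
\end{equation}
where for $M\geq N\geq1$
\begin{equation}
P(M,N,t)=\frac{q^{MN}p^{-MN+\frac{N(N+1)}{2}}}{\prod_{j=1}^{N}j!\,(M-j)!}
\sum_{t_1,\dots,t_N=0}^{t-1}\,
\prod_{j=1}^{N}\Big\{p^{t_j}\prod_{k=0}^{M-N-1}(t_j-k)\Big\}
\prod_{i<j}(t_i-t_j)^2 .
\label{explicit}
\end{equation}
The condition $M\geq N$ means $Y\geq X$. It is no restriction, because the model is
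symmetric under exchange of the two strings.

The derivation in \cite{PS} reaches the TASEP through a five-vertex model and takes
(\ref{explicit}) from R\'akos and Sch\"utz \cite{RS}. The latter start from the Bethe ansatz
transition probability \cite{Schutz,Priezz}, sum it over all final positions, and transform
the result by repeated summation by parts. A second route couples the BM model to last
passage percolation with geometric weights \cite{Georgiou,GO,BG} and then applies a theorem
of Johansson \cite{J00}. That theorem is proved either with the Robinson--Schensted--Knuth
(RSK) correspondence and Schur functions (see \cite{DY} for a recent short treatment), or
again by finding a determinantal transition probability and summing it \cite{J07}.

In this paper we prove (\ref{cumulative}) and (\ref{explicit}), normalization included,
directly from (\ref{recursion}). The only tools are the Cauchy--Binet formula and the
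Vandermonde determinant. The main point is that the indicator function of the event in
$P(M,N,t)$ is itself a determinant, of a kind whose value is the same whether a forbidden
jump is rejected or carried out. Its average thus reduces to a question about one sequence
of coin tosses, and the joint law of the particles is never computed.

Several ingredients are known. The particle system of Sec.~\ref{sec:mapping} is that of
\cite{PS}, see also \cite{Bund,Georgiou}; only its derivation is shortened here. Our
determinant has the form of the Bethe wave function, and the column operation is the one by
which the determinant of \cite{Schutz} satisfies the exclusion boundary condition. The
averaged identity (\ref{onestep}) below is a form of the intertwining relation that Dieker
and Warren \cite{DW} obtained from the RSK correspondence. Following an observable backward
in time is also the method of Nica, Quastel and Remenik \cite{NQR}, who verified a Fredholm
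determinant formula for the continuous-time TASEP in this way.

\section{Mapping of the unmatched letters to an exclusion process}
\label{sec:mapping}

We regard the second coordinate as time. By (\ref{recursion}), $L_{x,t}$ is the largest
number of cells with $\eta=1$ in $[1,x]\times[1,t]$ that form a chain increasing strictly in
both coordinates. A chain meets each row and each column at most once. Hence the number of
unmatched letters $D_{x,t}=x-L_{x,t}$ starts from $D_{0,t}=0$, grows with $x$ in steps of
$0$ or $1$, and is at least $x-t$. For $k\geq0$ let $z_k(t)$ be the smallest $x$ with
$D_{x,t}=k$. Then $z_0(t)=0$, $z_k(0)=k$ and
\begin{equation}
D_{x,t}\geq k\quad\Longleftrightarrow\quad x\geq z_k(t).
\label{inverse}
\end{equation}

In terms of $D$ the recursion reads
\begin{equation}
D_{x,t}=\min[D_{x-1,t}+1,\;D_{x,t-1},\;D_{x-1,t-1}+1-\eta_{x,t}].
\end{equation}
Fix $k,t\geq1$ and write $z=z_k(t-1)$. The first entry of the minimum is at least $k$
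exactly when $x\geq z_{k-1}(t)+1$, and the second exactly when $x\geq z$. The third is at
least $k$ for all $x>z$, and equals $k-\eta_{z,t}$ for $x=z$. Therefore
\begin{equation}
z_k(t)=\max[z_{k-1}(t)+1,\;z+\eta_{z,t}].
\end{equation}
In the variables $n_k(t)=t+k-z_k(t)$ and $\xi_k(t)=1-\eta_{z_k(t-1),t}$ this becomes
\begin{equation}
n_k(t)=\min[n_{k-1}(t),\;n_k(t-1)+\xi_k(t)],\qquad n_k(0)=0,\quad n_0(t)=t .
\label{tasep}
\end{equation}
The columns $z_1(t-1),z_2(t-1),\dots$ are distinct and are determined by the rows before
row $t$. Conditionally on those rows, $\xi_1(t),\xi_2(t),\dots$ are thus independent and
equal to $1$ with probability $q$. It follows that all the $\xi_k(t)$ are independent, with
this same law.

Now place particle $k\geq1$ at site $n_k(t)+1-k$. By (\ref{tasep}) and induction on $k$,
\begin{equation}
n_k(t-1)\leq n_k(t)\leq n_{k-1}(t).
\label{order}
\end{equation}
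The particles are updated in the order $k=1,2,\dots$, and particle $k$ attempts a jump to
the right if $\xi_k(t)=1$. The attempt is blocked exactly when $n_{k-1}(t)=n_k(t-1)$, that
is, when particle $k-1$ occupies the target site after its own update. Particle $1$ is never
blocked, since $n_1(t-1)<t$. This is the TASEP with backward sequential update and step
initial condition, and $n_k(t)$ counts the jumps of particle $k$.

For $0\leq Q\leq\min(X,Y)$, Eq.~(\ref{inverse}) gives
\begin{equation}
L_{X,Y}\leq Q\quad\Longleftrightarrow\quad z_{X-Q}(Y)\leq X
\quad\Longleftrightarrow\quad n_{X-Q}(Y)\geq Y-Q ,
\end{equation}
which proves (\ref{cumulative}).

\section{Distribution of the LCS for sequences of finite length}
\label{sec:finite}

Fix $M\geq N\geq1$ and write $\bn=(n_1,\dots,n_N)$. Let $\nabla f(n)=f(n+1)-f(n)$. To any
function $f$ from $\mathbb{Z}$ to column vectors in $\mathbb{R}^N$ we associate
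\begin{equation}
W_f(\bn)=\det\big[f(n_N),\;\nabla f(n_{N-1}),\;\dots,\;\nabla^{N-1}f(n_1)\big].
\label{W}
\end{equation}
Thus particle $k$ carries the column $\nabla^{N-k}f(n_k)$.

We first show that the event $n_N\geq M$ is described by such a determinant. Choose the
components $f_0,\dots,f_{N-1}$ of $f$ as
\begin{equation}
f_i(n)=\binom{n-M}{i}\quad\mbox{for }n\geq M,\qquad f_i(n)=0\quad\mbox{for }n<M ,
\label{choice}
\end{equation}
and let $n_1\geq\dots\geq n_N$, as in (\ref{order}). If $n_N<M$, the first column of
(\ref{W}) vanishes. Otherwise all $n_k\geq M$. For $n\geq M$, Pascal's rule gives
$\nabla^if_i(n)=1$, and hence $\nabla^jf_i(n)=0$ for $j>i$. The matrix is then triangular
with unit diagonal. So $W_f(\bn)$ is the indicator function of $n_N\geq M$, and
\begin{equation}
P(M,N,t)=\big\langle W_f(\bn(t))\big\rangle ,
\label{indicator}
\end{equation}
where the brackets denote the expectation.

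Next we show that blocking has no effect on $W_f$, whatever the function $f$. Consider one
time step $\bn\to\bn'$ with attempts $\bxi=(\xi_1,\dots,\xi_N)$. If particle $k$ is not
blocked, then $n_k+\xi_k=n_k'$. If it is blocked, then $k\geq2$, $n_k+\xi_k=n_k'+1$ and
$n'_{k-1}=n'_k$, so that by the definition of $\nabla$
\begin{equation}
\nabla^{N-k}f(n_k+\xi_k)=\nabla^{N-k}f(n'_k)+\nabla^{N-k+1}f(n'_{k-1}).
\end{equation}
The last term is the column of particle $k-1$ in $W_f(\bn')$. The matrix at $\bn+\bxi$ is
therefore the matrix at $\bn'$ times a triangular matrix with unit diagonal, and
\begin{equation}
W_f(\bn')=W_f(\bn+\bxi).
\label{key}
\end{equation}
Given $\bn$, the columns on the right are independent. A determinant is linear in each
column, so we may average them one at a time. The averaging operator
$Tf(n)=pf(n)+qf(n+1)$ commutes with $\nabla$, whence
\begin{equation}
\big\langle W_f(\bn(t))\big\rangle=\big\langle W_{Tf}(\bn(t-1))\big\rangle .
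\label{onestep}
\end{equation}
Since this holds for every $f$, it can be applied $t$ times. With $f$ from (\ref{choice})
and $g=T^tf$ we obtain
\begin{equation}
P(M,N,t)=W_g(0,\dots,0)=\det\big[g(0),\,g(1),\,\dots,\,g(N-1)\big].
\label{free}
\end{equation}
The second equality holds because $\nabla^jg(0)$ is $g(j)$ plus a linear combination of
$g(0),\dots,g(j-1)$.

It remains to evaluate the entries $g_i(j)=\langle f_i(j+S)\rangle$ for $0\leq i,j\leq N-1$.
Here $S$ is the number of heads in $t$ tosses of a coin that shows heads with probability
$q$. Put $m=M-j\geq1$. By (\ref{choice}), $f_i(j+S)$ is the number of ways to select $i$
heads after the $m$th head, and is zero if there is no $m$th head. The $m$th head falls on
toss $s+1$ with probability $\binom{s}{m-1}q^mp^{s+1-m}$. In that case the expected number
of selections is $\binom{t-1-s}{i}q^i$. Thus
\begin{equation}
g_i(j)=q^{M+i-j}\,p^{\,j+1-M}\sum_{s=0}^{t-1}\binom{t-1-s}{i}\binom{s}{M-1-j}\,p^s .
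\label{entries}
\end{equation}
We take the prefactors out of the rows and columns of (\ref{free}) and apply the
Cauchy--Binet formula:
\begin{equation}
P(M,N,t)=\frac{q^{MN}p^{-MN+\frac{N(N+1)}{2}}}{N!}
\sum_{t_1,\dots,t_N=0}^{t-1}p^{t_1+\dots+t_N}\,
\det_{i,l}\binom{t-1-t_l}{i}\,\det_{j,l}\binom{t_l}{M-1-j},
\label{CB}
\end{equation}
where $1\leq l\leq N$.

As in \cite{RS,J07}, both determinants are of Vandermonde type. The polynomial
$\binom{t-1-s}{i}$ in $s$ has leading term $(-s)^i/i!$. The polynomial
$(M-1-j)!\binom{s}{M-1-j}$ is $\prod_{k=0}^{M-N-1}(s-k)$ times a monic polynomial of degree
$N-1-j$. With $\Delta=\prod_{k<l}(t_k-t_l)=\det[(-t_l)^i]=\det[t_l^{N-1-j}]$, row operations
give
\begin{equation}
\det_{i,l}\binom{t-1-t_l}{i}=\frac{\Delta}{\prod_{i=0}^{N-1}i!},\qquad
\det_{j,l}\binom{t_l}{M-1-j}
=\Delta\prod_{l=1}^{N}\frac{\prod_{k=0}^{M-N-1}(t_l-k)}{(M-l)!}.
\end{equation}
Inserting these in (\ref{CB}) yields (\ref{explicit}), and the proof is complete.

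The other finite-size statements of \cite{PS} follow at once. Taking differences in
(\ref{cumulative}), and noting that $P(Y+1,X+1,Y)=0$, we find for $0\leq Q\leq\min(X,Y)$
\begin{equation}
\Prob[L_{X,Y}=Q]=P(Y-Q,X-Q,Y)-P(Y-Q+1,X-Q+1,Y).
\end{equation}
Since (\ref{cumulative}) was proved for all $X,Y$, exchanging the strings gives
$P(Y-Q,X-Q,Y)=P(X-Q,Y-Q,X)$. As an example,
$\Prob[L_{3,3}\leq1]=q^4(1+4p+p^2)=1-9p^2+O(p^3)$, in agreement with the nine chains of two
cells in a $3\times3$ square.

\section{Thermodynamic limit}

For completeness we deduce the limit law for long sequences. As in \cite{PS}, the
asymptotics of the sum (\ref{explicit}) is quoted from the literature, and we claim no
simplification of that analysis. Nothing in the preceding sections depends on it.

After the shift $t_j=h_j+M-N$, the right side of (\ref{explicit}) is the probability that
all particles of a Meixner ensemble satisfy $h_j\leq t-M+N-1$. By Proposition~1.3 of
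\cite{J00}, this is the probability that the last passage time across an $M\times N$
rectangle, with independent weights of law $qp^k$, $k\geq0$, is at most $t-M$. Define
\begin{equation}
\mu(M,N)=\frac{(\sqrt M+\sqrt{pN})^2}{q},\qquad
\sigma(M,N)=\frac{p^{1/6}(\sqrt M+\sqrt{pN})^{2/3}(\sqrt N+\sqrt{pM})^{2/3}}{q\,(MN)^{1/6}} .
\end{equation}
The limit theorem for the last passage time states that, for fixed $p$ and
$M\geq N\to\infty$,
\begin{equation}
P(M,N,t)\to F_{GUE}(\chi)\qquad\mbox{if}\qquad\frac{t-\mu(M,N)}{\sigma(M,N)}\to\chi ,
\label{TWlimit}
\end{equation}
where $F_{GUE}$ is the Tracy--Widom distribution. This is due to Johansson \cite{J00} for a
fixed aspect ratio, and Theorem~1.1 of \cite{DNV} allows the ratio to vary.

Let $X,Y\to\infty$ with $X/Y$ tending to a limit in $(p,1/p)$. By symmetry we may assume
$X\leq Y$. Both $a=\sqrt Y-\sqrt{pX}$ and $b=\sqrt X-\sqrt{pY}$ are then positive and of
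order $\sqrt X$. Put
\begin{equation}
Q_0=\frac{2\sqrt{pXY}-p(X+Y)}{q}=\frac{\sqrt p\,(a\sqrt X+b\sqrt Y)}{q},\qquad
R=\Big(\frac{p}{XY}\Big)^{1/6}\frac{(ab)^{2/3}}{q}.
\end{equation}
At the point $M=Y-Q_0=a^2/q$, $N=X-Q_0=b^2/q$ one has $\sqrt M+\sqrt{pN}=\sqrt{qY}$ and
$\sqrt N+\sqrt{pM}=\sqrt{qX}$. Consequently, at this point,
\begin{equation}
\mu=Y,\qquad c\equiv(\partial_M+\partial_N)\mu=\frac{q\sqrt{XY}}{ab},\qquad
\sigma=\Big(\frac{\sqrt p\,XY}{ab}\Big)^{1/3}=cR .
\end{equation}
Take $Q=\lfloor Q_0+\chi R\rfloor$, which lies strictly between $0$ and $X$ for large $X$.
Here $R$ is of order $X^{1/3}$, and the second derivatives of $\mu$ are $O(1/X)$. Taylor's
formula gives $Y-\mu(Y-Q,X-Q)=cR\chi+O(1)$, while $\sigma(Y-Q,X-Q)/(cR)\to1$. From
(\ref{cumulative}) and (\ref{TWlimit}) we conclude that
\begin{equation}
\Prob[L_{X,Y}\leq Q_0+\chi R]\to F_{GUE}(\chi),
\end{equation}
with the centering of \cite{Sepp} and the scale of \cite{MN,PS}.

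\section{Conclusions}

We have derived the exact law of the length of the LCS in the Bernoulli matching model from
its defining recursion, for all finite $X,Y$ and $0<p<1$. Inverting the number of unmatched
letters gives the exclusion process without a vertex model. Writing the event as the
determinant (\ref{indicator}) removes the sum over final positions, and the identity
(\ref{key}) removes the need for a transition probability. The resulting determinant
$W_g(0,\dots,0)$ is the one reached in Eq.~(34) of \cite{RS} by those two steps. Conditioning
on the time of one head then brings it into Cauchy--Binet form without summation by parts.
The two Vandermonde factors of the random matrix type formula (\ref{explicit}) thereby
acquire a simple meaning: one comes from the tosses before that head, and the other from
the tosses after it.

\end{document}
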